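# Optimal Summaries of a Calibrated Classifier for All Bounded Proper Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

A model can become calibrated by discarding information, so calibration error is best reported together with a generalization metric such as the Brier score. A reader, however, may care about a loss that was not reported. We determine how much must be reported about a fully calibrated $k$-class model to recover its population risk under *every* $[0,1]$-valued proper loss.

First, every such model has a histogram binning with $N$ bins that increases all of these risks simultaneously by at most $CN^{-2/(k-1)}$, where $C$ is an absolute constant. This is the square of the rate given by a grid, and in the worst case it is optimal even for one loss known in advance.

Second, if the report consists of average scores chosen before the model is seen, then for fixed $k$ the number of scores needed for accuracy $\epsilon$ is of order $\epsilon^{-\max\{2(k-1)/3,\,k-2\}}$, up to logarithmic factors when $k\ge4$. The second result also determines, up to the same factors, the approximate rank of convex Lipschitz functions in every fixed dimension.

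## 1 Introduction

A classifier is calibrated if its predicted probabilities agree with the label frequencies observed at those predictions. This says little about how informative the classifier is, since a constant prediction can be calibrated. Chidambaram and Ge (2025) showed that the issue matters in practice. Replacing every confidence by the model's average accuracy beats standard recalibration methods on the usual confidence calibration metrics and leaves accuracy unchanged. They recommend reporting a Bregman divergence as well, because its sharpness term exposes the lost information.

They also note that the metrics reported in the literature are never exhaustive. Each proper loss values information differently, and a downstream user has a decision problem of their own. A step that barely changes the Brier score can cost that user far more. This leads to two questions:

- How far can a model be coarsened without sacrificing sharpness under *any* bounded proper loss?
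- How many metrics would an exhaustive report contain?

### 1.1 Summary of Main Contributions and Takeaways

All results concern population quantities, and "bounded" means $[0,1]$-valued.

1. Every model has a calibrated recalibration with $N$ bins that loses at most $CN^{-2/(k-1)}$ under all bounded proper losses at once (Theorem 4.1). The bins depend on the data distribution, on which we make no assumption. A matching worst-case lower bound holds, and both constants are independent of $k$.
2. For calibrated models and fixed $k$, the resulting histogram is a shortest possible description of all bounded proper risks, in the worst case and up to one logarithmic factor (Proposition 4.3).
3. For calibrated models and fixed $k$, we find the exponent of the number of *fixed* average scores that determine all bounded proper risks (Theorem 4.4). Bregman divergences attain it. The lower bound applies to arbitrary scores and uses only decisions with two actions.

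The orders of magnitude needed for accuracy $\epsilon$, with $k$ fixed, are as follows.

| Classes | Fixed bins | Fixed metrics | Model-specific bins |
|---|---|---|---|
| $k=2$ | $\epsilon^{-1}$ | $\epsilon^{-2/3}$ | $\epsilon^{-1/2}$ |
| $k=3$ | $\epsilon^{-2}$ | $\epsilon^{-4/3}$ | $\epsilon^{-1}$ |
| $k\ge4$ | $\epsilon^{-(k-1)}$ | $\epsilon^{-(k-2)}$, up to logarithms | $\epsilon^{-(k-1)/2}$ |

The main takeaway is that, in the worst case, **not knowing the reader's loss costs only a constant factor in accuracy**, whereas **fixing the metrics before seeing the model costs a polynomial factor in length**.

### 1.2 Related Work

**Binning and sharpness.** Histogram binning (Zadrozny and Elkan, 2001) is a standard route to distribution-free calibration (Gupta et al., 2020). Sun et al. (2023) analyze its Brier sharpness cost for two classes. In a multi-class case study, Resin (2026) finds that it substantially reduces predictive performance.

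**Quantization.** For squared error, the rate $N^{-2/(k-1)}$ and its volumetric lower bound are classical (Graf and Luschgy, 2000). The same bins serve all losses of bounded curvature, but that class excludes nontrivial decisions with finitely many actions. The closest result to Theorem 4.1 is that of Kartowsky and Tal (2019), who obtain this exponent for log loss on arbitrary channels by greedy merging. Lemaire et al. (2020) obtain second-order quantization bounds for convex Lipschitz functions in dimension one. For all bounded losses and arbitrary distributions in general dimension, the best earlier bound we know is $O(N^{-1/(k-1)})$, from a grid.

Our proof borrows its outline from partitions with low crossing number (Chazelle and Welzl, 1989; Matoušek, 1992), including the duality viewpoint of Har-Peled (2009). Those arguments handle polynomially many tests. Here there are exponentially many, and we use chaining to control them.

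**Evaluation for an unknown loss.** For two classes, Murphy diagrams display all proper losses at once (Ehm et al., 2016). Kleinberg et al. (2023) study guarantees for all bounded proper losses, and rule out a finite-parameter generating family for four or more classes. Foster and Hart (2026) study calibeating for classes of proper scoring rules.

**Approximate rank.** Gopalan et al. (2024) show that convex Lipschitz functions on an interval have $\epsilon$-approximate rank $\epsilon^{-2/3}$ up to logarithms. That exponent also follows from the work of Kashin (1977), so the case $k=2$ of Theorem 4.4 is essentially known. In dimension $d$, Konovalov and Maiorov (2010) treat the $L^1$ norm, and the $L^2$ widths of Siegel and Xu (2024) give the lower exponent $2d/3$. Arbitrary models require the uniform norm, for which we show that the exponent changes to $d-1$ when $d>3$. Our upper bound uses the classical multiscale method for widths. Our lower bound uses a spectral argument in the style of Forster (2002).

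## 2 Preliminaries

**Notation.** There are $k\ge2$ classes and $d=k-1$. We write $\Delta$ for the probability simplex in $\mathbb R^k$, with vertices $e_y$. When convenient we identify $\Delta$ with a subset of $[0,1]^d$ by dropping the last coordinate. We write $|\cdot|$ for the Euclidean norm.

**Calibration.** A task is a joint law of $(X,Y)$ with $Y\in[k]$. A model is a measurable map $g$ from inputs to $\Delta$. Put $g^*=\mathbb E[e_Y\mid g(X)]$. The model is (fully) *calibrated* if $g^*=g(X)$ almost surely. Every law $\mu$ on $\Delta$ is the law of a calibrated model: draw $X\sim\mu$ and $Y\sim X$.

An *$N$-bin recalibration* of $g$ is a model $g_N=\mathbb E[e_Y\mid b(g(X))]$, where $b:\Delta\to[N]$ is Borel. It is always calibrated.

**Proper losses.** A Borel loss $\ell:\Delta\times[k]\to[0,1]$ is *proper* if $q=p$ minimizes $\sum_y p_y\ell(q,y)$ for every $p$. Its risk is $L_\ell(g)=\mathbb E\,\ell(g(X),Y)$. Examples include half the Brier score, top-$r$ error, and the loss from acting optimally on $p$ in any finite decision problem with costs in $[0,1]$.

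The entropy of $\ell$ is $H(p)=\sum_yp_y\ell(p,y)$. The entropies of bounded proper losses form the class

$$\mathcal H=\Big\{H_A(p)=\min_{a\in A}\langle a,p\rangle\ :\ A\subseteq[0,1]^k\text{ nonempty, compact and convex}\Big\}.$$

In one direction, take $A$ to be the closed convex hull of the vectors $\ell(q,\cdot)$. In the other, take $\ell(p,\cdot)$ to be the minimizer of least norm. The class $\mathcal H$ is compact in the uniform norm. It is convex because $H_{tA+(1-t)A'}=tH_A+(1-t)H_{A'}$. Taking tangent planes shows that every concave Lipschitz function belongs to $\mathcal H$ after a shift and a scaling, where the scale depends only on $k$ and the Lipschitz constant.

For calibrated $g$ we have $L_\ell(g)=\mathbb E H(g(X))$. Similarly, for a Bregman divergence $d_\phi(p,q)=\phi(p)-\phi(q)-\langle\nabla\phi(q),p-q\rangle$,

$$\mathbb E\,d_\phi(e_Y,g(X))=\mathbb E\,\phi(e_Y)-\mathbb E\,\phi(g(X)).\tag{2.1}$$

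This is the sharpness gap in the decomposition used by Chidambaram and Ge (2025). For every model, propriety gives $L_\ell(g^*)\le L_\ell(g)$.

## 3 Pitfalls in Binning

Bins of diameter $\delta$ cost a calibrated model $O(\delta^2)$ in Brier score. They can cost order $\delta$ under a loss whose decision boundary passes through them. A grid therefore guarantees only $O(N^{-1/d})$, and no other fixed partition has a better rate.

**Proposition 3.1.** *For every Borel partition of $\Delta$ into $N$ bins, there are a calibrated model and a bounded two-action loss for which binning increases the risk by at least $c_kN^{-1/(k-1)}$, where $c_k>0$ depends only on $k$.*

The proof is in Appendix B.

Making the bins small and equal in mass does not solve the problem. Let $d\ge3$, and let the predictions be uniform on two parallel $(d-1)$-dimensional cubes at distance $\delta$. Cut them into $N\asymp\delta^{-(d-1)}$ equal bins of diameter $O(\delta)$, each containing matching pieces of both cubes. The Brier cost is $O(\delta^2)$. A decision whose boundary lies midway between the cubes loses order $\delta\asymp N^{-1/(d-1)}$, which is much larger than $N^{-2/d}$.

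Good bins must therefore respect every decision boundary near which mass concentrates, including curved ones. It is not obvious that one partition can do this for all losses.

## 4 Main Theoretical Results

### 4.1 One Histogram for All Losses

**Theorem 4.1.** *There are absolute constants $c,C>0$ such that the following hold for all $k\ge2$ and $N\ge1$.*

*(a) For every task and every model $g$, there is an $N$-bin recalibration $g_N$ such that, simultaneously for all bounded proper losses $\ell$,*

$$L_\ell(g^*)\le L_\ell(g_N)\le L_\ell(g^*)+CN^{-2/(k-1)}.$$

*In particular, $L_\ell(g_N)\le L_\ell(g)+CN^{-2/(k-1)}$.*

*(b) There are a calibrated model and a bounded proper loss for which every post-processing with at most $N$ output values, even a randomized one, increases the risk by at least $cN^{-2/(k-1)}$.*

Part (b) is the classical volume argument, and the contribution is part (a). The bins are sets of values of $g^*$ and depend only on its law. For a calibrated model, they depend only on the distribution of its predictions.

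For $k\ge4$ the proof has three steps.

1. For any one loss, the pigeonhole principle gives a bin of mass about $1/N$ on which one action is nearly optimal.
2. Since $\mathcal H$ is convex, the minimax theorem gives a random bin that is cheap in expectation for every loss.
3. We draw such bins one after another and bound the worst loss by chaining. The cost of a bin is nonnegative, so its small mean forces a small variance.

The chaining series converges when $d>2$. For $k=2,3$ we use direct geometric arguments. Appendix B has the details.

For calibrated models, the binning can also retain the predicted class and control negative log-likelihood (NLL).

**Corollary 4.2.** *Let $g$ be calibrated and $N\ge k$. With a larger absolute constant $C$, the recalibration in Theorem 4.1(a) can be chosen so that it also predicts the same class as $g$ almost surely, with ties broken by smallest index, and increases NLL by at most $CN^{-2/(k-1)}\log(kN)$.*

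A reader who is given the masses $w_i$ and predictions $p_i$ of the bins can evaluate their own loss as $\sum_iw_iH(p_i)$. No other encoding is much shorter.

**Proposition 4.3.** *Fix $k$ and let $\epsilon$ be sufficiently small. Every calibrated model has a description of $O(\epsilon^{-(k-1)/2}\log(1/\epsilon))$ bits from which all bounded proper risks can be recovered within $\epsilon$. Any such encoding needs $\Omega(\epsilon^{-(k-1)/2})$ bits in the worst case.*

**Remark.** Theorem 4.1 also applies to statistical experiments (Torgersen, 1991). Apply it to the posterior under the uniform prior. Any other prior can be absorbed into a loss with values in $[0,k]$. Thus every experiment with $k$ states has an $N$-valued statistic whose Le Cam deficiency is $O(kN^{-2/(k-1)})$.

### 4.2 Exhaustive Lists of Metrics

A benchmark usually fixes its metrics in advance. By a *metric* we mean an average $\mathbb E\,s(g(X),Y)$, where $s$ is Borel and $s(p,y)$ is finite whenever $p_y>0$. The score $s$ need not be proper or bounded.

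A list of metrics is *$\epsilon$-exhaustive* if any two calibrated models on a common task that have the same finite reported values satisfy $|L_\ell(g)-L_\ell(g')|\le\epsilon$ for every bounded proper $\ell$. Let $M_k(\epsilon)$ be the least length of such a list. Adding calibration errors to the report would not help, since they vanish on both models.

Define

$$\gamma_k=\max\Big\{\frac{2(k-1)}3,\ k-2\Big\},\qquad \beta_k=\begin{cases}0,&k=2,3,\\4,&k=4,\\1,&k\ge5.\end{cases}$$

**Theorem 4.4.** *For every $k\ge2$ there are $c_k,C_k>0$ such that, for all sufficiently small $\epsilon$,*

$$c_k\,\epsilon^{-\gamma_k}\le M_k(\epsilon)\le C_k\,\epsilon^{-\gamma_k}\log^{\beta_k}(1/\epsilon).$$

*The upper bound is attained by Bregman divergences of polynomials that are strictly convex on $\Delta$. For that list, each bounded proper risk of a calibrated model is within $\epsilon/2$ of a linear combination of the reported values and the class frequencies, with coefficients that do not depend on the task or model. The lower bound holds even if only two-action losses must be determined.*

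The proof, in Appendix C, reduces the question to uniform approximation of convex functions by a linear space. It gives the following result as well.

**Theorem 4.5.** *Fix $d\ge1$ and put $k=d+1$. The bounds of Theorem 4.4 also hold for the least dimension of a linear space of Borel functions on $[0,1]^d$ that approximates every convex $1$-Lipschitz function uniformly within $\epsilon$.*

The change of exponent has a simple source. At scale $h$, the interpolation coefficients of a convex Lipschitz function have Euclidean norm $O(h^{(3-d)/2})$. Coarse scales dominate when $d<3$, and fine scales dominate when $d>3$.

**Remark.** For any model, $|L_\ell(g)-\mathbb EH(g(X))|\le\frac12\mathbb E\|g^*-g(X)\|_1$. Both constructions can be applied to the law of $g(X)$, using label-free averages of the basis functions in the second. They then recover the risks of a miscalibrated model with this additional error.

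## 5 Conclusion

We have quantified what an exhaustive account of a calibrated model's sharpness requires. A histogram adapted to the model serves all bounded proper losses at the worst-case rate needed for a single loss. A fixed list of metrics can also be exhaustive, but it must be polynomially longer in $1/\epsilon$. Both lengths grow quickly with $k$, so short reports on many classes require assumptions on the models or on the losses of interest.

Our results are existence statements at the population level. We have not addressed efficient estimation of the bins from samples. The logarithmic gaps in Proposition 4.3, and in Theorems 4.4 and 4.5 for $k\ge4$, remain open.

## A Background Results

We use two published theorems. The constants $C_1$ and $C_2$ are absolute.

**Theorem A.1 (Arya et al., 2024).** *Let $K\subset\mathbb R^k$ be a convex body with centroid at the origin, and let $0<\eta\le1$. Then $K$ is covered by at most $C_1^k\eta^{-(k-1)/2}$ convex bodies $z_i+V_i$, where $V_i=-V_i$ and $z_i+2V_i\subseteq(1+\eta)K$.*

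**Theorem A.2 (Kashin, 1977; Garnaev and Gluskin, 1984).** *For $1\le n\le m$, there is an $n$-dimensional subspace of $\mathbb R^m$ whose $\ell^\infty$ distance from every $v\in\mathbb R^m$ is at most $C_2|v|\sqrt{\log(em/n)/n}$.*

With constants depending on $k$, the next lemma is classical (Dudley, 1974; Bronshtein and Ivanov, 1975; Bronshtein, 1976). We use Theorem A.1 only to make the constant absolute.

**Lemma A.3.** *There is an absolute constant $C_0$ such that, with $\Phi(\eta)=(C_0/\eta)^{d/2}$, the following hold for $0<\eta\le1$.*

*(a) For each $H\in\mathcal H$, some minimum of at most $\Phi(\eta)$ linear functions lies between $H$ and $H+\eta$.*

*(b) $\mathcal H$ contains a uniform $\eta$-net with at most $e^{\Phi(\eta)}$ elements.*

*Proof.* Let $B=[-1,1]^k$, and measure distances between sets in the $\ell^\infty$ Hausdorff metric. Fix a compact convex $A\subseteq[0,1]^k$ and apply Theorem A.1 to $K=A+\eta B$ about its centroid. Since $K-K\subseteq3B$, we have $z_i+2V_i\subseteq A+4\eta B$.

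Let $A'$ be a compact convex set within distance $\eta$ of $A$, so that $A'\subseteq K$. Let $\|u\|_1\le1$, let $a$ minimize $\langle\cdot,u\rangle$ on $A'$, and suppose $a\in z_i+V_i$. Then $a+V_i\subseteq z_i+2V_i\subseteq A'+5\eta B$. By minimality of $a$ and symmetry of $V_i$,

$$\sup_{v\in V_i}|\langle v,u\rangle|\le5\eta.\tag{A.1}$$

For (a), take $A'=A$ and choose one point of $A$ in each covering body that meets $A$. Two points of the same body differ by an element of $2V_i$. By (A.1), the minimum of the chosen linear functions lies between $H_A$ and $H_A+10\eta$. Now replace $\eta$ by $\eta/10$.

For (b), cover each $z_i+V_i$ by at most $41^k$ translates of $V_i/20$, using the usual volume bound. Call these translates tiles. Suppose $A'$ and $A''$ are within $\eta$ of $A$ and meet the same tiles. A minimizer over either set then differs from some point of the other by an element of $V_i/10$, for an $i$ satisfying (A.1). So their minima in every direction $u$ differ by at most $\eta/2$, and their distance is at most $\eta/2$.

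Hence any family of diameter at most $\eta$ splits into at most $\exp((41C_1)^k\eta^{-d/2})$ families of diameter at most $\eta/2$. Start with all admissible sets $A$, a family of diameter $1$, and iterate. Summing the geometric series gives an $\eta$-net of log-cardinality at most $4(41C_1)^k\eta^{-d/2}$.

Since $k\le2d$, the bounds in both parts are at most $\Phi(\eta)$ for a suitable absolute $C_0$. ∎

## B Proofs for Sections 3 and 4.1

*Proof of Proposition 3.1.* The simplex contains $N+1$ points with pairwise $\ell^1$ distances at least $8c_kN^{-1/d}$. Two of them, $p$ and $p'$, share a bin. Let a calibrated model predict each with probability $1/2$. Put $\bar p=(p+p')/2$ and $a=\operatorname{sign}(p-p')$. The function $H(x)=\frac12-\frac14|\langle a,x-\bar p\rangle|$ is the entropy of a bounded two-action loss. Binning increases its risk by $\|p-p'\|_1/8$. ∎

### B.1 Reduction to Merging Atoms

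The first inequality of Theorem 4.1(a) is Jensen's inequality. For the second, partition $\Delta$ into finitely many cells of $\ell^1$ diameter at most $N^{-2/d}$, and replace $g^*$ by its mean in each cell. Every $H\in\mathcal H$ is $1$-Lipschitz in $\ell^1$, so this costs at most $N^{-2/d}$.

We are left with finitely many atoms with weights $w_i>0$ and locations $p_i$. For a group $G$ of atoms, let $w_G$ be its total weight and $p_G$ its weighted mean. Merging the group increases the risk by

$$\operatorname{cost}_G(H)=w_GH(p_G)-\sum_{i\in G}w_iH(p_i).$$

This is linear in $H$, and for $H,H'\in\mathcal H$,

$$0\le\operatorname{cost}_G(H)\le w_G,\qquad|\operatorname{cost}_G(H)-\operatorname{cost}_G(H')|\le2w_G\|H-H'\|_\infty.\tag{B.1}$$

It suffices to partition the atoms into at most $N$ groups whose total cost is $O(N^{-2/d})$ for every $H$. Since $g^*$ is a Borel function of $g(X)$, such a partition defines an $N$-bin recalibration. All implied constants in B.2 and B.3 are absolute.

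### B.2 Four or More Classes

**Lemma B.1.** *Let $d\ge3$, let $n\ge1$ be an integer, and consider finitely many atoms of total weight $W$. There are at most $n$ disjoint groups that cover weight at least $W/2$ and have total cost at most $122\,C_0Wn^{-2/d}$ for every $H\in\mathcal H$.*

*Proof.* Rescale so that $W=1$. Put $\epsilon=C_0(2/n)^{2/d}$, so that $\Phi(\epsilon)=n/2$ and $\epsilon\le2C_0n^{-2/d}$. If $\epsilon\ge1$, use a single group. Assume from now on that $\epsilon<1$.

First make each atom of weight at least $1/n$ a group by itself, at no cost. Call a set of uncovered atoms *admissible* if its weight lies in $[1/n,2/n]$.

**Step 1: a good group for one loss.** Suppose the uncovered weight exceeds $1/2$, and fix $H$. Lemma A.3(a) gives at most $n/2$ linear functions, each at least $H$. Assign each uncovered atom to one that exceeds $H$ by at most $\epsilon$ at its location. Some function $\langle a,\cdot\rangle$ receives weight more than $1/n$. All uncovered atoms weigh less than $1/n$, so the atoms assigned to it contain an admissible group $G$. For this group,

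$$\operatorname{cost}_G(H)\le\sum_{i\in G}w_i\big(\langle a,p_i\rangle-H(p_i)\big)\le2\epsilon/n.$$

**Step 2: a random group for all losses.** There are finitely many admissible groups, and the vectors $(\operatorname{cost}_G(H))_G$ form a compact convex set as $H$ ranges over $\mathcal H$. By Step 1 and the minimax theorem, some distribution on admissible groups has expected cost at most $2\epsilon/n$ for every $H$.

Draw a group from this distribution, mark it covered, and repeat until the uncovered weight is at most $1/2$. Every group weighs at least $1/n$, so there are at most $n$ groups in all.

Let $X_t(H)$ be the cost of the $t$-th random group, for $1\le t\le n$, with $X_t=0$ after the process stops. Write $\mathbb E_{t-1}$ for expectation given the earlier draws. Then

$$X_t(H)\ge0,\qquad\mathbb E_{t-1}X_t(H)\le\frac{2\epsilon}n,\qquad|X_t(H)-X_t(H')|\le\frac4n\|H-H'\|_\infty.\tag{B.2}$$

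**Step 3: chaining.** Put $Z(H)=\sum_t\big(X_t(H)-\mathbb E_{t-1}X_t(H)\big)$. By (B.2), the total cost is at most $2\epsilon+Z(H)$, and $|Z(H)-Z(H')|\le8\|H-H'\|_\infty$.

Let $\eta_j=2^j\epsilon$, and let $J$ be the first index with $\eta_J\ge1$. For $0\le j<J$, take an $\eta_j$-net $\mathcal N_j$ from Lemma A.3(b). Take $\mathcal N_J=\{0\}\subset\mathcal H$. Give each $H\in\mathcal N_j$ a parent $H^+\in\mathcal N_{j+1}$ within distance $2\eta_j$. Since $Z(0)=0$,

$$\sup_{H\in\mathcal H}Z(H)\le8\epsilon+\sum_{j<J}\max_{H\in\mathcal N_j}\big(Z(H)-Z(H^+)\big).\tag{B.3}$$

Fix $H\in\mathcal N_j$, and put $D_t=X_t(H)-X_t(H^+)$ and $b=8\eta_j/n$. Then $|D_t|\le b$. Both costs are nonnegative, so (B.2) also gives $\mathbb E_{t-1}|D_t|\le4\epsilon/n$. Therefore

$$\mathbb E_{t-1}D_t^2\le4b\epsilon/n.$$

For $0<\lambda\le1/b$, the inequality $e^x\le1+x+x^2$ on $[-1,1]$ gives

$$\mathbb E_{t-1}e^{\lambda(D_t-\mathbb E_{t-1}D_t)}\le e^{4\lambda^2b\epsilon/n},\qquad\text{and hence}\qquad\mathbb Ee^{\lambda(Z(H)-Z(H^+))}\le e^{4\lambda^2b\epsilon}.$$

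Sum over the net and apply Jensen's inequality to get

$$\mathbb E\max_{H\in\mathcal N_j}\big(Z(H)-Z(H^+)\big)\le\frac{\Phi(\eta_j)}\lambda+4\lambda b\epsilon.$$

Let $\theta_j=2^{-j(d-2)/4}\le1$. Since $\Phi(\eta_j)=\frac n22^{-jd/2}$, we have $b\,\Phi(\eta_j)=4\epsilon\theta_j^2$. With $\lambda=\theta_j/b$, the right side equals $8\epsilon\theta_j$.

For $d\ge3$ we have $\sum_j8\theta_j\le8/(1-2^{-1/4})<51$. By (B.3), the expected supremum of the total cost is at most $(2+8+51)\epsilon=61\epsilon$. Some realization satisfies this bound. ∎

*Proof of Theorem 4.1(a) for $k\ge4$.* Let $2^r\le N<2^{r+1}$. In round $i=1,\dots,r$, apply Lemma B.1 with $n=2^{r-i}$ to the uncovered atoms, if any remain. Their weight is at most $2^{1-i}$. After round $r$, put the remaining weight, at most $2^{-r}$, into one group. This uses at most $2^r$ groups. For every $H$, the total cost is at most

$$2^{-r}+244\,C_0\,2^{-2r/d}\sum_{i\ge1}2^{-i(1-2/d)}=O(N^{-2/d}),$$

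because $1-2/d\ge1/3$. ∎

### B.3 Two and Three Classes

*Proof of Theorem 4.1(a) for $k=2$.* For $N<4$ use one bin. Otherwise put $n=\lfloor N/4\rfloor$. Cut $[0,1]$ at the points $j/n$, for $0\le j\le n$, and at the $j/n$-quantiles of the atoms, for $0<j<n$. Use each cut point and each intervening open interval as a bin. There are at most $4n$ bins.

The singletons cost nothing. Each interval has length and weight at most $1/n$, so its cost is at most $n^{-2}$ times the variation of the slope of $H$ on it. The slope is monotone with values in $[-1,1]$. The total cost is thus at most $2/n^2$. ∎

For three classes we charge each merge to the Laplacian of $-H$ on a disc.

**Lemma B.2.** *Let $f$ be smooth and convex on $\mathbb R^2$, and let $D$ be the open disc with diameter $[x,x']$. Then*

$$f(x)+f(x')-2f\Big(\frac{x+x'}2\Big)\le3\int_D\operatorname{tr}\nabla^2f.$$

*Proof.* Both sides are invariant under similarities of the plane and under adding an affine function to $f$. So assume $x=(1,0)$, $x'=(-1,0)$ and $f\ge f(0)=0$. Let $I$ denote the integral. The divergence theorem and convexity along rays give

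$$I=\int_{\partial D}\partial_rf\ge\int_{\partial D}f.$$

Let $y,y'=(0,\pm\frac12)$. Since $f$ is nonnegative and subharmonic, the Poisson kernel bounds each of $f(y)$ and $f(y')$ by $3I/(2\pi)\le I/2$.

Put $u=y-x$ and $v=y'-x$. The parallelogram with vertices $x,y,x',y'$ lies in $\overline D$ and has area $1$, and $|u||v|=5/4$. Since the Hessian is positive semidefinite,

$$f(x)+f(x')-f(y)-f(y')=\int_0^1\!\!\int_0^1u^\top\nabla^2f(x+su+tv)\,v\,ds\,dt\le\tfrac54I.$$

Thus $f(x)+f(x')\le\frac94I$. ∎

*Proof of Theorem 4.1(a) for $k=3$.* Atoms at the same location can be merged at no cost. Suppose $m>N$ distinct atoms remain. More than $m/2$ of them weigh at most $2/m$; call these *light*. For each light atom $x$, choose a nearest other light atom $x'$. Let $B_x$ be the open disc with center $x$ and radius $|x-x'|$.

If $z\in B_x\cap B_y$ with $x\ne y$, then $|x-y|>\max\{|z-x|,|z-y|\}$, so the angle $xzy$ exceeds $60^\circ$. Hence each point of the plane lies in at most five of the discs. The same argument with weak inequalities shows that each atom is chosen by at most six others.

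The graph with edges $xx'$ therefore has maximum degree at most $7$ and no isolated vertex. A maximal matching in it has at least $m/28$ edges. Merge all matched pairs.

To bound the cost, extend $f=-H_A$ to $\mathbb R^2$ by its defining formula. It is convex and $\sqrt2$-Lipschitz. By mollifying and passing to the limit, we may assume that it is smooth. Along $[x,x']$, the gap between the chord and $f$ is concave and vanishes at the endpoints, so it is at most twice its value at the midpoint. By Lemma B.2, merging this pair costs at most

$$\frac{12}m\int_{D_x}\operatorname{tr}\nabla^2f,$$

where $D_x\subseteq B_x$ is the disc with diameter $[x,x']$.

All the $D_x$ lie in the disc of radius $2$ about the origin. On that disc, the integral of $\operatorname{tr}\nabla^2f$ is at most $4\sqrt2\pi$ by the divergence theorem. The overlap is at most five, so the round costs $O(1/m)$ for every $H$. It leaves at most $27m/28$ atoms. Repeat until at most $N$ remain. The costs sum to $O(1/N)$. ∎

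### B.4 The Lower Bound and the Consequences

*Proof of Theorem 4.1(b).* Use the coordinates $x=d\cdot(p_1,\dots,p_d)$, and take a calibrated model for which $x$ is uniform on $[0,1]^d$. Consider actions $z\in[0,1]^d$ with expected cost

$$\frac13\Big(2-\frac{2\langle z,x\rangle-|z|^2}d\Big).$$

This is affine in $p$ and lies in $[0,1]$ at every vertex of $\Delta$. Acting optimally therefore defines a bounded proper loss. At a point $x\in[0,1]^d$, action $z$ has excess cost $|x-z|^2/(3d)$.

A post-processing with $N$ values uses at most $N$ actions. A ball of radius $t\sqrt d$ has volume at most $(2\pi et^2)^{d/2}$. For $t^2=(2N)^{-2/d}/(2\pi e)$, the balls around these actions cover at most half of the cube. The excess risk is thus at least $t^2/6\ge N^{-2/d}/(48\pi e)$. ∎

*Proof of Corollary 4.2.* Apply Theorem 4.1(a) conditionally on each predicted class, with $\lfloor N/k\rfloor\ge N/(2k)$ bins per class. The bound grows by a factor of at most $(2k)^{2/d}\le16$. The linear inequalities that define the predicted class are preserved by averaging.

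For NLL, let $S$ be Shannon entropy and put $t=\frac12N^{-2/d}$. Let $S_t(p)$ be the minimum of $-\sum_yp_y\log q_y$ over $q\in\Delta$ with all $q_y\ge t/k$. Then $S_t/\log(k/t)\in\mathcal H$. We have $S\le S_t$, and the choice $q_y=(1-t)p_y+t/k$ shows that $S_t\le S+2t$. The increase in NLL is therefore at most $2t+16CN^{-2/d}\log(k/t)$, which has the stated order. ∎

*Proof of Proposition 4.3.* For the upper bound, use Theorem 4.1 with $N=\lceil(2C/\epsilon)^{d/2}\rceil$. Record each coordinate of each bin's prediction to within $\epsilon/(4k)$, and each weight to within $\epsilon/(8N)$. Evaluate $\sum_iw_iH_A(p_i)$ on the rounded values. Binning and rounding each contribute error at most $\epsilon/2$.

For the lower bound, work in $\mathbb R^d$. Choose $n\asymp\delta^{-d}$ points $x_i$ that are $2\delta$-separated and whose $\delta$-balls lie in $\Delta$. For $\sigma\in\{0,1\}^n$, let $\mu_\sigma$ put mass $1/n$ at $x_i$ if $\sigma_i=0$, and split that mass equally between $x_i\pm\delta e_1$ if $\sigma_i=1$.

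Fix a smooth function $\chi$ supported in the open unit ball with $\chi(0)=1$. For a large enough constant $K$, the functions

$$f_\tau(x)=K|x|^2+\delta^2\sum_i\tau_i\,\chi\big((x-x_i)/\delta\big),\qquad\tau\in\{-1,0,1\}^n,$$

are convex and uniformly Lipschitz on $\Delta$. If $\sigma$ and $\sigma'$ differ in at least $n/4$ places, the choice $\tau=\sigma'-\sigma$ gives

$$\int(f_\tau-f_0)\,d(\mu_\sigma-\mu_{\sigma'})\ge\delta^2/4.$$

So one of $f_\tau$ and $f_0$ yields a bounded proper loss that separates the two calibrated models by $\Omega(\delta^2)$. This exceeds $2\epsilon$ when $\delta$ is a large enough multiple of $\sqrt\epsilon$. By the Gilbert–Varshamov bound, there are at least $e^{n/8}$ strings at pairwise distance at least $n/4$. Their models need distinct descriptions. ∎

## C Proofs for Section 4.2

Constants in this appendix may depend on $k$, and $\epsilon$ is sufficiently small.

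### C.1 Approximating Convex Functions

**Lemma C.1.** *There is a space $V$ of continuous functions on $[0,1]^d$, of dimension $O(\epsilon^{-\gamma_k}\log^{\beta_k}(1/\epsilon))$, with the following property. Every convex $f:\mathbb R^d\to\mathbb R$ that is $1$-Lipschitz in each coordinate is within $\epsilon$ of $V$, uniformly on $[0,1]^d$.*

*Proof.* Let $\Gamma_j=2^{-j}\mathbb Z^d\cap[0,1]^d$, which has $m_j=(2^j+1)^d$ points. Let $S_j$ be the space of continuous piecewise multilinear functions on this grid, and let $I_jf\in S_j$ interpolate $f$. The spaces are nested, and the uniform norm of an element of $S_j$ is attained on $\Gamma_j$. Also $\|f-I_Jf\|_\infty\le d\,2^{-J}$.

Put $h=2^{-j}$, and let $v_j$ be the vector of values of $I_{j-1}f-I_jf$ on $\Gamma_j$. For $x\in\Gamma_j$, the value $I_{j-1}f(x)$ is the average of $f$ over independent shifts $\pm h$ in those coordinates of $x$ that are odd multiples of $h$. Let $\sigma$ be uniform on $\{-1,1\}^d$. By Jensen's inequality,

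$$0\le v_j(x)\le\tfrac12\,\mathbb E\big[f(x+h\sigma)+f(x-h\sigma)-2f(x)\big]\le dh.$$

For fixed $\sigma$, the grid splits into $O(h^{1-d})$ progressions with step $h\sigma$. Along each one, the second differences telescope to at most $2dh$. Thus $\|v_j\|_1=O(h^{2-d})$, and

$$|v_j|\le\sqrt{\|v_j\|_1\|v_j\|_\infty}=O(2^{j(d-3)/2}).$$

For $j_0<j\le J$, choose an $n_j$-dimensional subspace $V_j\subseteq S_j$ by Theorem A.2. If $n_j\ge m_j$, take $V_j=S_j$, which contributes no error. The space $V=S_{j_0}+\sum_jV_j$ does not depend on $f$. It approximates $f$ with error at most a constant times

$$2^{-J}+\sum_{j_0<j\le J,\ n_j<m_j}2^{j(d-3)/2}\sqrt{\frac{\log(em_j/n_j)}{n_j}}.\tag{C.1}$$

We choose the parameters in three cases.

- **$d\le2$.** Take $J=2j_0$ and $n_{j_0+i}=\lceil2^{dj_0-i/2}\rceil$. The term $j=j_0+i$ is $O(2^{-3j_0/2}2^{-i/4}\sqrt i)$. The error is $O(2^{-3j_0/2})$ and the dimension is $O(2^{dj_0})$.
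- **$d=3$.** Take $j_0=0$ and $n_j=J^32^{2J}$. Each term is $O(2^{-J}/J)$. The error is $O(2^{-J})$ and the dimension is $O(J^42^{2J})$.
- **$d\ge4$.** Take $j_0=0$ and $n_{J-i}=\lceil J\,2^{J(d-1)-i/2}\rceil$. The term $j=J-i$ is $O(2^{-J}2^{-i/4})$. The error is $O(2^{-J})$ and the dimension is $O(J\,2^{J(d-1)})$.

In each case, take the free parameter just large enough that the error bound is at most $\epsilon$. ∎

### C.2 A Lower Bound From Two-Action Decisions

Put $q=d-1$. On the box $\Omega'=[0,1]^q\times[-1,d+1]$, consider the functions

$$\rho_{a,b}(u,t)=(t-b-\langle a,u\rangle)_+,\qquad(a,b)\in[0,1]^q\times[0,1].$$

When $q=0$, the variables $a$ and $u$ are absent.

**Lemma C.2.** *If an $n$-dimensional space $V$ of Borel functions approximates every $\rho_{a,b}$ within $\epsilon$, uniformly on $\Omega'$, then $n=\Omega(\epsilon^{-\gamma_k})$.*

*Proof.* Let $\psi$ be the $(q+2)$-th unit forward difference of $z\mapsto z_+$. It is the $q$-th difference of a tent function of integral $1$. It is therefore nonzero, continuous and supported in $[-(q+2),0]$. With the convention $\hat\psi(\xi)=\int\psi(z)e^{-2\pi i\xi z}dz$,

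$$|\hat\psi(\xi)|^2\le|e^{2\pi i\xi}-1|^{2q}\le(4\pi|\xi|)^q.\tag{C.2}$$

Let $0<\delta\le1/(q+2)$. For $(a,b)\in[0,1]^d$ and $(u,t)\in\Omega_0=[0,1]^q\times[-1,d]$, define the kernel

$$\Psi(a,b;u,t)=\psi\Big(\frac{t-b-\langle a,u\rangle}\delta\Big)=\delta^{-1}D^{q+2}\rho_{a,b}(u,t),$$

where $D$ is the forward difference in $t$ with step $\delta$. For each $(a,b,u)$, the support in $t$ lies in $[-1,d]$. Hence

$$\|\Psi\|_2^2=\delta\|\psi\|_2^2,\qquad\|\Psi\|_1=\delta\|\psi\|_1.\tag{C.3}$$

**The operator norm of $\Psi$.** Take $h\in L^2(\Omega_0)$, extended by zero. Define $Th(a,b)=\int\Psi(a,b;u,t)h(u,t)\,du\,dt$ for all $(a,b)\in\mathbb R^d$, using the same formula for $\Psi$. The Fourier transform of $Th$ in $b$ is $\delta\,\hat\psi(-\delta\xi)\,\hat h(-\xi a,\xi)$. Plancherel's theorem, the substitution $\zeta=-\xi a$ and (C.2) give

$$\|Th\|_2^2=\iint\delta^2|\hat\psi(\delta\xi)|^2|\xi|^{-q}\,|\hat h(\zeta,\xi)|^2\,d\zeta\,d\xi\le(4\pi)^q\delta^{q+2}\|h\|_2^2.$$

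Thus $\|\Psi\|_{\mathrm{op}}=O(\delta^{1+q/2})$.

**A nearby kernel of low rank.** The map $(a,b)\mapsto\rho_{a,b}$ is uniformly continuous in the uniform norm. So we can choose $v_{a,b}\in V$ within $2\epsilon$ of $\rho_{a,b}$, constant in $(a,b)$ on each cell of a finite Borel partition. The kernel $R=\delta^{-1}D^{q+2}v_{a,b}(u,t)$ is bounded and measurable and has rank at most $n$. It satisfies $\|R-\Psi\|_\infty=O(\epsilon/\delta)$.

By (C.3), there is a constant $K$ such that, whenever $\delta\ge K\epsilon$,

$$\langle\Psi,R\rangle\ge\|\Psi\|_2^2-\|\Psi\|_1\|R-\Psi\|_\infty\ge\tfrac12\delta\|\psi\|_2^2.$$

Also $\|R\|_2=O(\sqrt\delta+\epsilon/\delta)$.

**Comparison.** The trace norm of $R$ is at most $\sqrt n\,\|R\|_2$, so $\langle\Psi,R\rangle\le\|\Psi\|_{\mathrm{op}}\sqrt n\,\|R\|_2$. Combining the estimates gives a constant $c>0$ with

$$n\ge\frac{c\,\delta^{-(d-1)}}{\delta+\epsilon^2/\delta^2}\qquad\text{for all }K\epsilon\le\delta\le\frac1{d+1}.$$

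The choice $\delta=\epsilon^{2/3}$ gives $n=\Omega(\epsilon^{-2d/3})$. The choice $\delta=K\epsilon$ gives $n=\Omega(\epsilon^{-(d-1)})$. ∎

*Proof of Theorem 4.5.* A convex $1$-Lipschitz function on the cube extends to one on $\mathbb R^d$, so Lemma C.1 gives the upper bound. An affine bijection from the cube to $\Omega'$ turns the $\rho_{a,b}$ into convex functions with a common Lipschitz bound. Lemma C.2 then gives the lower bound. ∎

### C.3 Proof of Theorem 4.4

**Upper bound.** For $H_A\in\mathcal H$, the defining formula extends $-H_A$ to a convex function on $\mathbb R^d$ that is $1$-Lipschitz in each coordinate. Apply Lemma C.1 with accuracy $\epsilon/4$, and choose a basis for the restriction of the resulting space to $\Delta$.

The approximants of members of $\mathcal H$ are uniformly bounded on $\Delta$, so their coefficients in this basis are bounded. By the Weierstrass theorem, we can replace the basis by polynomials $u_1,\dots,u_M$ whose span approximates every $H\in\mathcal H$ within $\epsilon/2$.

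Let $\phi_0(p)=|p|^2$ and $\phi_j=\phi_0+tu_j$, with $t>0$ small enough that every $\phi_j$ is strictly convex on $\Delta$. Report $\mathbb E\,d_{\phi_j}(e_Y,g(X))$ for $0\le j\le M$. By (2.1), each $\mathbb E\,u_j(g(X))$ is a fixed linear combination of these values and the class frequencies. This recovers $\mathbb EH(g(X))$ within $\epsilon/2$. Two models on a common task share the class frequencies, so the list is $\epsilon$-exhaustive.

**Lower bound.** Suppose the scores $s_1,\dots,s_M$ are $\epsilon$-exhaustive for two-action losses. Put $v_j(p)=\sum_{y:p_y>0}p_ys_j(p,y)$. Let $V$ be the span of the $v_j$ and the $k$ coordinate functions. It contains the constants.

Let $\nu$ be a finitely supported signed measure on $\Delta$ that annihilates $V$ and has $\|\nu\|_1=2$. Its positive and negative parts are probability measures $\mu$ and $\mu'$ with a common mean $\pi$. We realize both on one task. Draw $Y\sim\pi$. Given $Y=y$, independently draw $P$ and $P'$ with probabilities

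$$\mathbb P(P=p\mid Y=y)=\frac{\mu(p)p_y}{\pi_y},\qquad\mathbb P(P'=p\mid Y=y)=\frac{\mu'(p)p_y}{\pi_y},$$

and let $X=(P,P')$. By Bayes' rule, $P$ and $P'$ are calibrated models with laws $\mu$ and $\mu'$. They have the same finite reported values.

Fix the entropy $H$ of a bounded two-action loss. By exhaustiveness and scaling,

$$\Big|\int H\,d\nu\Big|\le\frac\epsilon2\|\nu\|_1$$

for every finitely supported $\nu$ that annihilates $V$. By the Hahn–Banach theorem, this functional extends to all finitely supported measures with the same norm bound. The extension is integration against a function $E$ with $|E|\le\epsilon/2$. Then $H-E$ is annihilated by every finitely supported measure that annihilates $V$. Since $V$ is finite-dimensional, $H-E\in V$. So $V$ approximates every bounded two-action entropy within $\epsilon/2$.

Finally, embed $\Omega'$ affinely in $\Delta$. For a constant $\kappa>0$ depending only on $k$, each $\frac12-\kappa\rho_{a,b}$ extends to a bounded two-action entropy. Hence $V$, pulled back to $\Omega'$, approximates every $\rho_{a,b}$ within $\epsilon/(2\kappa)$. Lemma C.2 gives $M+k\ge\dim V=\Omega(\epsilon^{-\gamma_k})$. ∎
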